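\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Trc}{\mathrm{Tr}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}

\title{On the D-Bound for the MMSE in Gaussian Noise:\\ A Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the D-bound of Dytso, Bustin, Tuninetti, Devroye, Poor and Shamai. The bound limits the growth of the minimum mean square error (MMSE) of a length-$n$ input in white Gaussian noise as the signal-to-noise ratio (SNR) decreases. Its original proof rests on a formula for the derivative of the MMSE, on matrix inequalities and, for power-constrained inputs, on the Cram\'er--Rao bound.

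The proof given here is self-contained and uses none of these tools. The estimator that is optimal at one SNR is reused at a slightly lower SNR, and the loss is bounded by the Cauchy--Schwarz inequality. This shows that, for every input, the MMSE per dimension grows with the noise variance at a rate of at most $\sqrt{7(n+2)/6}$. Since this rate is below $n+1$, both forms of the D-bound follow at once for every $n\ge1$, and the sharper form holds without a power constraint.
\end{abstract}

\section{Introduction}

Consider estimating a random vector $\X\in\mathbb{R}^n$ from the observation
\begin{align}
\Y=\sqrt{\snr}\,\X+\Z,
\end{align}
where $\snr>0$ and the noise $\Z\sim\mathcal{N}(\mathbf{0},\I)$ is independent of $\X$. The MMSE per dimension is
\begin{align}
\mmse(\X,\snr):=\frac1n\min_f\E\left[\|\X-f(\Y)\|^2\right],
\label{eq:def}
\end{align}
where $f$ ranges over the Borel functions. Since $\X=(\Y-\Z)/\sqrt{\snr}$, estimating the input amounts to estimating the noise. The minimum is therefore attained by $\E[\X|\Y]=(\Y-\E[\Z|\Y])/\sqrt{\snr}$, and
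\begin{align}
\mmse(\X,\snr)=\frac{1}{n\,\snr}\,\E\left[\|\Z-\E[\Z|\Y]\|^2\right].
\label{eq:noise}
\end{align}
In particular, the MMSE is finite with no moment assumption on $\X$.

Suppose that the MMSE is known at some $\snr_0$. We ask how large it can be at $\snr\le\snr_0$. The question arises when a transmitter must limit the disturbance, measured by the MMSE, that it causes to an unintended receiver~\cite{BadCodes,Source}. The main theorem of~\cite{Source}, called the D-bound, gives an upper bound that is valid for every $n$. Our aim is to prove that theorem by elementary means.

\subsection{Notation}
Bold uppercase letters stand for random vectors, and $\I$ is the identity matrix. The Euclidean norm is $\|\cdot\|$, and logarithms are natural. We use two Gaussian integrals:
\begin{align}
\E\left[\|\Z\|^4\right]=n(n+2),\qquad
\E\left[\eu^{\lambda\|\Z\|^2}\right]=(1-2\lambda)^{-n/2}\quad\text{for }\lambda<\tfrac12.
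\label{eq:gauss}
\end{align}

\section{Past Work and Paper Contributions}

Above $\snr_0$, the MMSE is controlled by the single-crossing point property~\cite{Guo,Parallel}. Below $\snr_0$, Dytso {\it et al.} obtained the following result.

\begin{prop}\label{prop:D}
\emph{(D-bound \cite[Theorem 1]{Source}.)}
Let $0<\snr\le\snr_0$, and suppose that $\mmse(\X,\snr_0)=\frac{\beta}{1+\beta\snr_0}$ with $\beta\in[0,1]$. Then
\begin{subequations}
\begin{align}
\mmse(\X,\snr)\le\mmse(\X,\snr_0)+k_n\left(\frac1\snr-\frac1{\snr_0}\right)-\Delta
\label{eq:D}
\end{align}
holds with a constant $k_n\le n+2$ and with $\Delta=0$. Under the power constraint $\E[\|\X\|^2]\le n$, it holds with $\Delta=\Delta_P$, where
\begin{align}
\Delta_P&:=\int_{\snr}^{\snr_0}\frac{d\gamma}{\gamma^2(1+\gamma)^2}\notag\\
&=2\log\frac{1+\snr_0}{1+\snr}-2\log\frac{\snr_0}{\snr}
+\frac1{1+\snr}-\frac1{1+\snr_0}+\frac1\snr-\frac1{\snr_0}.
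\label{eq:Delta}
\end{align}
\end{subequations}
\end{prop}

The proof in~\cite{Source} gives $k_n=n+2$ and has three stages. First, it imports from~\cite{Guo,Parallel} the smoothness of the MMSE and the identity
\begin{align}
-\frac{d}{d\,\snr}\mmse(\X,\snr)=\frac1n\Trc\left(\E\left[\cov^2(\X|\Y)\right]\right),
\label{eq:derivative}
\end{align}
where $\cov(\X|\Y)$ is the conditional covariance matrix. Second, it bounds the right side by matrix inequalities, which leave a term in the Fisher information of $\Y$. Third, it extracts $\Delta_P$ from that term by the matrix Cram\'er--Rao bound and a minimization over eigenvalues. Even if the last two stages are shortened, this route depends on~\eqref{eq:derivative}, and hence on an analysis of how the posterior of an arbitrary input varies with the SNR.

The work closest to ours in method is a later paper of the same authors~\cite{MMPE}. It compares estimation errors at two SNRs by a change of measure~\cite[Proposition 8]{MMPE}. H\"older's inequality then bounds the error at the lower SNR by an error of higher order at $\snr_0$~\cite[Proposition 19]{MMPE}. This leads to a bound of a different form from~\eqref{eq:D}, which improves the estimate of the width of the phase transition region from order $1/n$ to order $1/\sqrt n$~\cite[Theorem 4]{MMPE}. We take the change of measure from that paper.

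More recently, Gao and Jiao~\cite[Proposition 5.1]{GaoJiao} showed that the supremum of $\Trc(\E[\cov^2(\Z|\Y)])$ over all inputs has order $n^{3/2}$. (Our comparison is with the account of this result in~\cite[Section 1]{GaoJiao}.) Through~\eqref{eq:derivative}, this identifies $\sqrt n$ as the worst-case order of the growth rate of the MMSE in the noise variance. The order alone does not give the constants of Proposition~\ref{prop:D} for small $n$. Their paper also exploits the fact that a change of noise level acts through the centered energy $\|\Z\|^2-n$, and the same fact underlies the order $\sqrt n$ below.

Two further ingredients are classical. Applying the Cauchy--Schwarz inequality to a likelihood ratio minus one is the device behind the Hammersley--Chapman--Robbins bound~\cite{Hammersley,ChapmanRobbins}. Comparisons of centered and uncentered moments, such as Proposition~\ref{prop:fourth} below, are known with optimal constants for scalar variables; see~\cite[Theorem 2.3]{Pinelis} and also~\cite{Mori}. None of the results in this section is assumed in our proof.

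\subsection{Contributions and Paper Outline}
Our contribution is a short proof of the D-bound, with an explicit constant that is better in every dimension. The order $\sqrt n$ of that constant is not new.
\begin{itemize}
\item In Section~\ref{sec:main}, Theorem~\ref{thm:main} gives one inequality that implies both parts of Proposition~\ref{prop:D}.
\item In Section~\ref{sec:fourth}, Proposition~\ref{prop:fourth} bounds the fourth moment of the estimation error. It is proved in the Appendix by completing a square.
\item In Section~\ref{sec:proof} we prove Theorem~\ref{thm:main}. The estimator is held fixed while the noise level changes, so the only object that varies is an explicit Gaussian density.
\end{itemize}

\section{Main Result}
\label{sec:main}

\begin{theorem}\label{thm:main}
For every $n\ge1$, every random vector $\X\in\mathbb{R}^n$ and all $0<\snr\le\snr_0$,
\begin{align}
\mmse(\X,\snr)\le\mmse(\X,\snr_0)+\kappa_n\left(\frac1\snr-\frac1{\snr_0}\right),
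\qquad \kappa_n:=\sqrt{\frac{7(n+2)}{6}}.
\label{eq:main}
\end{align}
Consequently, \eqref{eq:D} holds for every $\X$ with $k_n=n+2$, both for $\Delta=0$ and for $\Delta=\Delta_P$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

Neither the power constraint nor the condition $\beta\in[0,1]$ is needed. For scalar inputs the constant is $\kappa_1=\sqrt{7/2}<1.88$, compared with $3$ in~\cite{Source}.

\section{The Fourth Moment of the Estimation Error}
\label{sec:fourth}

Apart from its optimality, we need only one property of the conditional mean.

\begin{prop}\label{prop:fourth}
Let $\Z\sim\mathcal{N}(\mathbf{0},\I)$, let $\V$ be any random vector on the same probability space, and put $\W:=\Z-\E[\Z|\V]$. Then
\begin{align}
\E\left[\|\W\|^4\right]\le\frac73\,\E\left[\|\Z\|^4\right]=\frac73\,n(n+2).
\label{eq:fourth}
\end{align}
\end{prop}
\begin{IEEEproof}
See the Appendix.
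\end{IEEEproof}

The triangle inequality would give~\eqref{eq:fourth} with the factor $16$, which already yields the order $\sqrt n$ in~\eqref{eq:main}. The smaller factor lets the same argument cover the D-bound down to $n=1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For $s>0$, let $m(s):=\mmse(\X,1/s)$. This is the MMSE of estimating $\X$ from $\X+\sqrt s\,\Z$.

\emph{Step 1: Reuse the estimator.}
Fix $s>0$ and $\epsilon\in(0,1)$. Choose a Borel function $g$ such that $g(\X+\sqrt s\,\Z)=\E[\Z\,|\,\X+\sqrt s\,\Z]$, and put $\W:=\Z-g(\X+\sqrt s\,\Z)$. By~\eqref{eq:noise},
\begin{align}
m(s)=\frac sn\,\E\left[\|\W\|^2\right].
\label{eq:matched}
\end{align}
At noise variance $(1+\epsilon)s$, the observation is $\X+\sqrt s\,\widetilde\Z$ with $\widetilde\Z:=\sqrt{1+\epsilon}\,\Z$. The ratio of the density of $\widetilde\Z$ to that of $\Z$ is
\begin{align*}
L(\mathbf z)=(1+\epsilon)^{-n/2}\exp\left(\frac{\epsilon\,\|\mathbf z\|^2}{2(1+\epsilon)}\right).
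\end{align*}
Apply the estimator $\mathbf y\mapsto\mathbf y-\sqrt s\,g(\mathbf y)$ to this noisier observation. Since the noise is independent of $\X$,
\begin{align}
m\big((1+\epsilon)s\big)
\le\frac sn\,\E\left[\|\widetilde\Z-g(\X+\sqrt s\,\widetilde\Z)\|^2\right]
=\frac sn\,\E\left[\|\W\|^2L(\Z)\right].
\label{eq:mismatched}
\end{align}

\emph{Step 2: Bound the loss.}
By~\eqref{eq:gauss}, $\E[L(\Z)]=1$ and $\E[L(\Z)^2]=(1-\epsilon^2)^{-n/2}$. Subtracting~\eqref{eq:matched} from~\eqref{eq:mismatched} gives
\begin{align}
m\big((1+\epsilon)s\big)-m(s)
&\le\frac sn\,\E\left[\|\W\|^2\,\big(L(\Z)-1\big)\right]\notag\\
&\stackrel{a)}{\le}\frac sn\sqrt{\E\left[\|\W\|^4\right]}\,\sqrt{(1-\epsilon^2)^{-n/2}-1}\notag\\
&\stackrel{b)}{\le}K(\epsilon)\,\epsilon s,
\qquad
K(\epsilon):=\sqrt{\frac{7(n+2)}{3}\cdot\frac{(1-\epsilon^2)^{-n/2}-1}{n\epsilon^2}},
\label{eq:step}
\end{align}
where a) is the Cauchy--Schwarz inequality and b) is Proposition~\ref{prop:fourth}. The factor $K(\epsilon)$ does not depend on $s$. It tends to $\kappa_n$ as $\epsilon\to0$, because $(1-\epsilon^2)^{-n/2}=1+n\epsilon^2/2+O(\epsilon^4)$ for fixed $n$.

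\emph{Step 3: Add the increments.}
The case $\snr=\snr_0$ is trivial, so let $\snr<\snr_0$. For a large integer $N$, define $\epsilon\in(0,1)$ by $(1+\epsilon)^N=\snr_0/\snr$, and set $s_j:=(1+\epsilon)^j/\snr_0$. Then $\epsilon s_j=s_{j+1}-s_j$, so summing~\eqref{eq:step} over $s=s_0,\dots,s_{N-1}$ yields
\begin{align*}
\mmse(\X,\snr)-\mmse(\X,\snr_0)\le K(\epsilon)\left(\frac1\snr-\frac1{\snr_0}\right).
\end{align*}
Letting $N\to\infty$ proves~\eqref{eq:main}.

It remains to compare constants. We have $\kappa_n\le n+1$, since $6(n+1)^2-7(n+2)=6n^2+5n-8>0$ for $n\ge1$. Also, $0\le\Delta_P\le\int_{\snr}^{\snr_0}\gamma^{-2}\,d\gamma=\frac1\snr-\frac1{\snr_0}$. Hence, for both $\Delta=0$ and $\Delta=\Delta_P$,
\begin{align*}
\kappa_n\left(\frac1\snr-\frac1{\snr_0}\right)\le(n+2)\left(\frac1\snr-\frac1{\snr_0}\right)-\Delta,
\end{align*}
and~\eqref{eq:D} follows. The closed form in~\eqref{eq:Delta} is obtained by integrating
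$\frac{1}{\gamma^2(1+\gamma)^2}=\frac2{1+\gamma}-\frac2\gamma+\frac1{(1+\gamma)^2}+\frac1{\gamma^2}$.
\hfill$\blacksquare$

\section{Conclusion}
We have derived the D-bound by evaluating one fixed estimator at two nearby noise levels. The argument does not differentiate the MMSE and involves neither covariance matrices nor Fisher information. Its constant is small enough to absorb the correction term $\Delta_P$, so power-constrained inputs need no separate treatment. We do not claim that the numerical value of $\kappa_n$ is optimal.

\appendix[Proof of Proposition~\ref{prop:fourth}]

Let $\U:=\E[\Z|\V]$, so that $\Z=\W+\U$ and $\E[\W|\V]=\mathbf 0$. By Jensen's inequality $\U$ has a finite fourth moment, and therefore so does $\W$. Put
\begin{align*}
A:=\|\W\|^2,\qquad B:=\U^{\mathrm T}\W,\qquad C:=\|\U\|^2.
\end{align*}
Then $\|\Z\|^2=A+2B+C$ and $B^2\le AC$. Completing the square gives
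\begin{align*}
7\|\Z\|^4-3\|\W\|^4
&=4A^2+28AB+28B^2+14AC+28BC+7C^2\\
&=(2A+7B-2C)^2+(22AC-21B^2)+3C^2+56BC\\
&\ge56BC.
\end{align*}
Since $\U$ is a function of $\V$, we have $\E[BC]=\E\big[\|\U\|^2\,\U^{\mathrm T}\,\E[\W|\V]\big]=0$. Taking expectations and using~\eqref{eq:gauss} proves~\eqref{eq:fourth}.
\hfill$\blacksquare$

\end{document}
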